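# The Trade-off Between Degree and Knots in Cross-Validated Additive Regression Splines

Claude

*Autonomous unpublished manuscript*

**Abstract:** A regression spline can be made more flexible by raising its degree or by adding knots. We determine how leave-one-out cross-validation divides the dimension between the two, in an additive model with equally spaced knots, when neither is held bounded. If components behave like $x^\alpha$ at the boundary and the errors are homoskedastic, the ratio of the selected degree to the selected number of knots tends to one, whatever the exponent and the design density. The loss is then an explicit constant times $(n^2\log n)^{-(2\alpha+1)/(4\alpha+3)}$, which is of smaller order than can be reached with bounded degree or with boundedly many knots. The proof rests on an exact asymptotic formula, uniform in the number of knots, for the distance from $x^\alpha$ to a spline space of high degree. The ratio tends to infinity for entire components of regular growth, and to zero for Matérn sample paths under a uniform design. In all three cases the selected degree diverges.

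*Key words and phrases:* Additive model, boundary singularity, cross-validation, Mellin transform, spline degree.

## 1. Introduction

Additive regression splines are fitted by ordinary least squares and converge at univariate rates (Stone (1985)). Each component has two smoothing parameters, its degree and its number of knots. The usual theory fixes the first and lets the second grow; see Agarwal and Studden (1980), Zhou, Shen, and Wolfe (1998), Huang (2003) and, for a recent plug-in rule, Bay and Yearick (2026). Polynomial series estimation does the reverse.

Ma and Racine (2013) proposed selecting both by cross-validation, and the package `crs` (Racine and Nie (2011)) does so. In their simulations the selected degree was far from cubic. Its median rose from 7 to 10 with the sample size and stayed close to the number of knots. They remarked on the trade-off between the two parameters but left it unquantified. Their theorem describes the selected values as minimizers of a risk that is not evaluated, and their proofs use B-spline constants that deteriorate with the degree. It has therefore not been known what the joint search selects, or whether it can outperform both one-parameter searches.

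The missing ingredient is the size of the bias when degree and knots grow together. Takacs and Takacs (2016) and Sande, Manni, and Speleers (2019, 2020) give upper bounds over Sobolev classes that are explicit in the degree, but locating the minimum of a risk also requires lower bounds for the function at hand. For piecewise polynomials that are merely continuous, the error at a power singularity is governed by $Nm^2$, where $m$ is the degree and $N$ the number of subintervals (Gui and Babuška (1986), Babuška and Suri (1987)). For smooth splines, the numerical experiments of Chan and Evans (2018) point to a boundary resolution of order $Nm$. Neither scale would let equally spaced knots improve the order of the error of a single polynomial of the same dimension.

We show that the correct scale for smooth splines is

$$\Lambda_{m,N}=m^2+2mN\log\min(m,N),$$

and we find the exact constant in the error. Because of the logarithm, the product $mN$ dominates, and at a given dimension $m+N$ it is largest when $m=N$. Cross-validation finds this balance and thereby attains a faster rate than either classical method. We also treat very smooth and uniformly rough components, for which the balance goes to the two extremes. Table 1 summarizes the results.

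Table 1. Limits of the cross-validated degree $\hat m$ and number of subintervals $\hat N$ under homoskedasticity.

| Component | Limit of $\hat m/\hat N$ | Order of $\hat m+\hat N$ |
|---|---|---|
| Entire, of regular growth | $\infty$ | $\log n/\log\log n$ |
| Like $x^\alpha$ at the boundary | $1$ | $(n/\log^{2\alpha+1}n)^{1/(4\alpha+3)}$ |
| Matérn path of smoothness $s$, uniform design | $0$, with $\hat m\to\infty$ | $n^{1/(2s+1)}$ |

Section 2 describes the model and the three types of component. Section 3 defines the estimator and states the results. Section 4 applies them to the Doppler curve, and Section 5 concludes. The Appendix contains the proofs.

## 2. Model

We observe $n$ independent copies of $(Y,\mathbf X)$, where $\mathbf X\in[0,1]^q$ has density $f$ with marginals $f_l$, and

$$Y=g(\mathbf X)+\sigma(\mathbf X)\varepsilon,\qquad g(\mathbf x)=g_1(x_1)+\cdots+g_q(x_q). \tag{2.1}$$

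The number $q$ is fixed. The regressors may be dependent, and some may be irrelevant, in which case $g_l$ is constant. In each of the following specifications, a nonempty set $\mathcal A$, unknown to the statistician, indexes the components that are hardest to estimate.

**(B)** *Boundary singularities.* For some non-integer $\alpha>0$ and every $l$,

$$g_l(x)=a_{l0}x^\alpha+a_{l1}(1-x)^\alpha+u_l(x).$$

Here $u_l$ is a function in $C^k[0,1]$, $k>2\alpha+1$, plus a finite linear combination of powers of $x$ and of $1-x$ with exponents larger than $\alpha$. We put $\mathcal A=\{l:(a_{l0},a_{l1})\neq(0,0)\}$.

**(E)** *Entire components.* For some $\beta\in[0,1)$ and each $l\in\mathcal A$, the logarithms of $\sup_{[0,1]}|g_l^{(k)}|$ and of $\|g_l^{(k)}\|_{L^2[1/4,3/4]}$ both equal $\{\beta+o(1)\}k\log k$ as $k\to\infty$. The other components are polynomials.

**(R)** *Rough components.* The design is uniform. For $l\in\mathcal A$, $g_l$ is a sample path of a centered stationary Gaussian process with covariance $\int e^{i\xi(x-x')}\varphi_l(\xi)d\xi$, where $\varphi_l(\xi)=c_l(d_l^2+\xi^2)^{-s-1/2}$ and $c_l,d_l,s>0$. The paths are drawn once and then held fixed. The other components are polynomials.

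By Taylor expansion at the endpoints, (B) covers $x^\alpha(1-x)^\alpha$ times any $C^\infty$ function that does not vanish at both ends, as well as power laws such as $\sqrt x$. Condition (E) covers exponentials and sinusoids with $\beta=0$, and normal densities with $\beta=1/2$.

## 3. Estimation Methods

For $m\ge0$ and $N\ge1$, let $S_{m,N}$ be the space of splines of degree $m$ on $[0,1]$ with simple knots at $j/N$, $0<j<N$. Its dimension is $m+N$. Note that $N$ counts subintervals, so it exceeds the number of interior knots by one. Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and $Q_{m,N}$ for the orthogonal projection onto the complement of $S_{m,N}$.

For $h=(m_l,N_l)_{l=1}^q$, let $\mathcal S_h$ consist of the additive functions whose $l$th component lies in $S_{m_l,N_l}$. Its dimension is $K_h=1+\sum_l(m_l+N_l-1)$. Let $\hat g_h$ be a least squares fit in $\mathcal S_h$, and $\hat g_{h,-i}$ the fit without observation $i$. The selected parameter $\hat h=(\hat m_l,\hat N_l)_{l=1}^q$ is any minimizer over a set $\mathcal H_n$ of

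$$CV(h)=n^{-1}\sum_{i=1}^n\{Y_i-\hat g_{h,-i}(\mathbf X_i)\}^2.$$

Put $\|u\|_f^2=\int u^2f$, and let $\phi$ be the vector of elements of an orthonormal basis of $\mathcal S_h$ in this norm. The loss is $L(h)=\|\hat g_h-g\|_f^2$. Its deterministic counterpart is

$$R(h)=b(h)^2+\frac{v(h)}n,\qquad b(h)=\min_{u\in\mathcal S_h}\|g-u\|_f,\qquad v(h)=E\{\sigma^2(\mathbf X)|\phi(\mathbf X)|^2\}.$$

If $\sigma$ is constant, then $v(h)=\sigma^2K_h$. We use four conditions.

(C1) *Each $g_l$ is bounded, and $b(h)>0$ for every $h$.*

(C2) *The density $f$ is continuous and positive on $[0,1]^q$.*

(C3) *$E(\varepsilon|\mathbf X)=0$, $E(\varepsilon^2|\mathbf X)=1$, and $E(|\varepsilon|^p|\mathbf X)$ is bounded for each $p$. The function $\sigma$ is bounded away from zero and infinity.*

(C4) *For a fixed $\eta\in(0,1)$, $\mathcal H_n$ is the set of all $h$ with $(m_l+1)^2N_l\le n^{1-\eta}$ for every $l$.*

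Each of (B) and (E) implies (C1), and (R) implies it almost surely. Condition (C4) keeps the leverages small while letting both parameters grow like powers of $n$.

**Theorem 1.** *Under* (C1)–(C4), *with $e_i=\sigma(\mathbf X_i)\varepsilon_i$,*

$$\max_{h\in\mathcal H_n}\frac{|CV(h)-n^{-1}\sum_ie_i^2-R(h)|+|L(h)-R(h)|}{R(h)}\to0$$

*in probability. Hence the ratios of $L(\hat h)$, $R(\hat h)$ and $\min_{\mathcal H_n}L$ to $\min_{\mathcal H_n}R$ tend to one in probability.*

Theorem 1 is an optimality result in the manner of Li (1987) and Andrews (1991), for unbounded degree and out-of-sample loss. It reduces our question to the minimization of $R$. The next theorem supplies the bias. Put

$$\gamma=2\alpha+1,\qquad C_\alpha=\frac{\Gamma(1+\alpha)^2}{\gamma\,\Gamma(-\alpha)^2}.$$

**Theorem 2.** *Let $\alpha>0$ be a non-integer. As $m\to\infty$, uniformly in $N\ge1$,*

$$\|Q_{m,N}x^\alpha\|^2=\{C_\alpha+o(1)\}\,\{m^2+2mN\log\min(m,N)\}^{-\gamma}.$$

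For $N=1$ this follows from the classical formula of Müntz. The new term has a simple interpretation. Near zero, the truncated power $(1-x/t)_+^m$ attached to a knot $t$ resembles an exponential with rate $m/t$. The rates of different knots add, and over $t=j/N$ they form a harmonic sum.

For the main result, define

$$k_n=\Big(\frac n{\log^\gamma n}\Big)^{1/(2\gamma+1)},\qquad A_l=C_\alpha\{a_{l0}^2f_l(0)+a_{l1}^2f_l(1)\}.$$

**Theorem 3.** *Assume* (B) *and* (C2)–(C4), *with $\eta<4\alpha/(4\alpha+3)$.*

*i) There are constants $0<c<C$ such that, with probability tending to one, $nL(\hat h)/k_n$ lies in $[c,C]$, and so do $\hat m_l/k_n$ and $\hat N_l/k_n$ for all $l\in\mathcal A$.*

*ii) Suppose that $\sigma$ is constant, and let $\kappa_l=\{\gamma(\gamma+\tfrac12)^\gamma A_l/\sigma^2\}^{1/(2\gamma+1)}$. Then, in probability,*

$$\frac{\hat m_l}{k_n}\to\kappa_l,\qquad\frac{\hat N_l}{k_n}\to\kappa_l\quad(1\le l\le q),\qquad\frac{nL(\hat h)}{k_n}\to\Big(2+\frac1\gamma\Big)\sigma^2\sum_{l=1}^q\kappa_l.$$

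*In particular, $\hat m_l/\hat N_l\to1$ in probability for every $l\in\mathcal A$.*

*iii) For each fixed $M_0$ there is $c>0$ such that the following holds with probability tending to one. Every $h\in\mathcal H_n$ with $\max_lm_l\le M_0$ has $L(h)\ge cn^{-\gamma/(\gamma+1)}$, and every $h\in\mathcal H_n$ with $\max_lN_l\le M_0$ has $L(h)\ge cn^{-2\gamma/(2\gamma+1)}$.*

Since $k_n/n=n^{-2\gamma/(2\gamma+1)}(\log n)^{-\gamma/(2\gamma+1)}$, fixed-degree splines and polynomials both have asymptotic efficiency zero relative to the joint search, even when an oracle tunes them. The limiting ratio does not depend on $\alpha$, on the noise level, or on the design. Irrelevant and less singular components have $\kappa_l=0$, so they receive a vanishing share of the dimension.

The last two theorems describe the extremes.

**Theorem 4.** *Assume* (E) *and* (C2)–(C4), *with $\sigma$ constant, and let $j_n=\log n/\{2(1-\beta)\log\log n\}$. Then, in probability, $\hat m_l/j_n\to1$ and $\hat N_l/\hat m_l\to0$ for $l\in\mathcal A$, and $nL(\hat h)/j_n\to\sigma^2|\mathcal A|$.*

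**Theorem 5.** *Assume* (R), (C3) *and* (C4), *with $\sigma$ constant and $\eta<2s/(2s+1)$. Let $\kappa_l'=\{2c_l/(\pi^{2s}\sigma^2)\}^{1/(2s+1)}$. For almost all sample paths and each $l\in\mathcal A$, in probability,*

$$\hat m_l\to\infty,\qquad\frac{\hat m_l}{\hat N_l}\to0,\qquad\frac{\hat N_l}{n^{1/(2s+1)}}\to\kappa_l',$$

*and $n^{2s/(2s+1)}L(\hat h)\to\{1+1/(2s)\}\sigma^2\sum_{l\in\mathcal A}\kappa_l'$.*

Thus the selected degree is not an estimate of smoothness. It diverges even for $s=1/2$, when the components are nowhere differentiable.

## 4. Illustration

The simulation design of Ma and Racine (2013), without its categorical regressors, has two independent uniform regressors, $\sigma=1/20$, $g_2=0$, and

$$g_1(x)=\sqrt{x(1-x)}\,\sin\Big\{\frac{2\pi(1+2^{-7/5})}{x+2^{-7/5}}\Big\}.$$

This Doppler curve satisfies (B) with $\alpha=1/2$, $a_{10}=\sin(2^{12/5}\pi)\approx-0.767$ and $a_{11}=0$. Since $C_{1/2}=1/32$, Theorem 3 applies with $\kappa_1\approx2.47$. Both $\hat m_1$ and $\hat N_1$ are asymptotic to $\kappa_1n^{1/5}(\log n)^{-2/5}$, and the loss is asymptotic to $(\kappa_1/160)\,n^{-4/5}(\log n)^{-2/5}$. Cubic splines with equally spaced knots cannot improve on the order $n^{-2/3}$, and polynomials cannot improve on $n^{-4/5}$.

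For sample sizes from 250 to 8,000, Ma and Racine report median degrees 7, 7, 9, 9, 9, 10. Their median knot counts correspond to 8, 9, 9, 9, 9, 8 subintervals. The ratio is close to one, but the agreement is only suggestive. Our limit formula gives about 6 for both parameters at $n=8{,}000$, and the terms it neglects are smaller only by logarithmic factors.

## 5. Concluding Remarks

For three standard types of regression function, cross-validation over degree and knots leaves the fixed-degree regime, and we have identified where it goes. At a boundary singularity it spends half of the dimension on each parameter, and this improves the rate of convergence.

The comparisons concern equally spaced knots. Knots graded toward a singularity approximate much better (Gui and Babuška (1986)). We have not treated kernel weights for categorical regressors, singularities at interior points, or analytic components that are not entire. Under heteroskedasticity, Theorem 3 gives the order of both parameters but not the limit of their ratio.

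## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the smoothing parameters. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $c\le a/b\le C$. Put $Q_l=Q_{m_l,N_l}$, $\Lambda_l=\Lambda_{m_l,N_l}$ and $\Lambda_{0,N}=0$. The Hilbert–Schmidt norm is $\|\cdot\|_{HS}$.

Sande, Manni, and Speleers (2019, Theorem 1) prove that

$$\|Q_{m,N}u\|\le(\pi N)^{-k}\|u^{(k)}\|,\qquad1\le k\le m+1. \tag{A.1}$$

We also use Jackson's bound $\|Q_{m,1}u\|=O(m^{-k})$ for $u\in C^k[0,1]$, and Müntz's formula

$$\|Q_{m,1}x^\alpha\|^2=\frac1\gamma\prod_{j=0}^m\Big(\frac{\alpha-j}{\alpha+j+1}\Big)^2\sim C_\alpha m^{-2\gamma}. \tag{A.2}$$

For both, see DeVore and Lorentz (1993). If $u=u_0+\sum_lu_l(x_l)$ with $\int_0^1u_l=0$, then (C2) gives

$$\|u\|_f^2\asymp u_0^2+\sum_l\|u_l\|^2,\qquad\text{and hence}\qquad b(h)^2\asymp\sum_l\|Q_lg_l\|^2. \tag{A.3}$$

Let $r$ be the residual of the projection of $g$ onto $\mathcal S_h$ in $\|\cdot\|_f$, so that $\|r\|_f=b$.

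**Lemma A.1.** *Under* (C1), (C2) *and* (C4), *for all $h\in\mathcal H_n$, $\sup|\phi|^2\le Cn^{1-\eta}$ and $\|r\|_\infty^2\le C(1+n^{1-\eta}b^2)$.*

**Proof.** Expanding in Legendre polynomials on a subinterval gives $\|u\|_\infty^2\le(m+1)^2N\|u\|^2$ for $u\in S_{m,N}$. Since $|\phi(\mathbf x)|=\sup_{u\in\mathcal S_h}|u(\mathbf x)|/\|u\|_f$, the first bound follows from (A.3).

Write $r=r_0+\sum_lr_l$, where $r_l=g_l-u_l$ has integral zero and $u_l\in S_{m_l,N_l}$. By (A.3), $|r_0|+\sum_l\|r_l\|\le Cb$. By Markov's inequality for polynomials, $|u_l|\ge\|u_l\|_\infty/2$ on an interval of length $1/\{4(m_l+1)^2N_l\}$. Integrating $r_l^2$ over that interval gives $\|u_l\|_\infty\le2\|g_l\|_\infty+4n^{(1-\eta)/2}\|r_l\|$, which implies the second bound. ∎

**Proof of Theorem 1.** We suppress $h$. Write $\phi_i$, $r_i$, $\sigma_i$ for values at $\mathbf X_i$, and $\|\cdot\|_n$, $\langle\cdot,\cdot\rangle_n$ for the empirical norm and inner product.

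Let $G=n^{-1}\sum_i\phi_i\phi_i^{\mathrm T}$. As in Cohen, Davenport, and Leviatan (2013), the matrix Chernoff inequality of Tropp (2012) gives

$$P(\|G-I\|>t)\le2K\exp\{-nt^2/(3\sup|\phi|^2)\},\qquad0<t<1.$$

The size of $\mathcal H_n$ is polynomial in $n$. Hence the event $\mathcal E$ that $\|G-I\|\le n^{-\eta/3}$ for all $h$ has probability tending to one.

Put $\Delta=nR$. Then $cK\le\Delta\le Cn$, and Lemma A.1 gives $\|r\|_\infty^2/n\le C\Delta^{-\eta}R$. Let $Z_r=n^{-1}\sum_i\phi_ir_i$ and $Z_e=n^{-1}\sum_i\phi_ie_i$. Consider the following centered sums of independent terms:

$$\frac{\|r\|_n^2-b^2}R,\quad\frac{\langle r,e\rangle_n}R,\quad\frac{Z_r}{\sqrt R},\quad\frac{n^{-2}\sum_i|\phi_i|^2e_i^2-v/n}R,\quad\frac{n^{-2}\sum_i|\phi_i|^2\sigma_i^2-v/n}R.$$

Their second moments are at most constant multiples of $\Delta^{-\eta}$, $\Delta^{-1}$, $n^{-\eta}$, $n^{-\eta}$ and $n^{-\eta}$, respectively. Before centering, each summand is $1$, $\varepsilon_i$ or $\varepsilon_i^2$ times a function of $\mathbf X_i$ that is bounded by $C\Delta^{-\eta/2}$. By (C3) and Rosenthal's inequality in Hilbert space, all five sums have $L^p$ norm $O(\Delta^{-\eta/2})$ for every $p$.

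Given the design, $|Z_e|^2$ is a quadratic form in the errors with mean $n^{-2}\sum_i|\phi_i|^2\sigma_i^2$. By Whittle (1960), the $L^p$ norm of its deviation from this mean is at most a constant times the Hilbert–Schmidt norm of its matrix. On $\mathcal E$ that norm is $\|G\|_{HS}/n\le CR\Delta^{-1/2}$.

At most $K^{2q}$ parameters $h$ have dimension $K$, and $\Delta\to\infty$ for each fixed $h$ by (C1). For large $p$, dominated convergence gives $\sum_h\Delta^{-p\eta/2}\to0$. A union bound now shows that, uniformly in $h$,

$$\|r+e\|_n^2=\|e\|_n^2+b^2+o_p(R),\qquad|Z|^2=\frac vn+o_p(R),\qquad\frac1{n^2}\sum_i|\phi_i|^2e_i^2=\frac vn+o_p(R),$$

where $Z=Z_r+Z_e$.

On $\mathcal E$ we have $\hat g-g=d-r$ with $d=\phi^{\mathrm T}G^{-1}Z$. Therefore $L=b^2+|G^{-1}Z|^2=R+o_p(R)$.

The residuals are $\hat e_i=e_i+r_i-d_i$. The leverages are $H_i=\phi_i^{\mathrm T}G^{-1}\phi_i/n=\{1+o(1)\}|\phi_i|^2/n=O(n^{-\eta})$. Thus

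$$CV=\frac1n\sum_i\frac{\hat e_i^2}{(1-H_i)^2}=\|r+e\|_n^2-Z^{\mathrm T}G^{-1}Z+\frac{2+o(1)}{n^2}\sum_i|\phi_i|^2\hat e_i^2.$$

In the last sum $\hat e_i$ may be replaced by $e_i$, because

$$n^{-2}\sum_i|\phi_i|^2(r_i-d_i)^2\le Cn^{-\eta}(\|r\|_n^2+Z^{\mathrm T}G^{-1}Z)=o_p(R).$$

Hence $CV=\|e\|_n^2+b^2+v/n+o_p(R)$ uniformly in $h$. ∎

To prove Theorem 2, we first move the problem to the half-line, which removes the polynomial part of the spline space. The Mellin transform then compares truncated powers with exponentials, for which best approximation is explicit. Let $E_t(x)=(1-x/t)_+^m$. The space $S_{m,N}$ is spanned by $S_{m,1}$ and the functions $E_{j/N}$.

The next lemma expresses the classical projective covariance of $d^{2m+2}/dx^{2m+2}$ (Bol (1949)). We give a direct proof.

**Lemma A.2.** *For $0<t<1$ put $\tilde t=t/(1-t)$. The map $Q_{m,1}E_t\mapsto(1+\tilde t)^{-m-1}E_{\tilde t}$, from $L^2[0,1]$ to $L^2(0,\infty)$, preserves inner products.*

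**Proof.** Let $T(a,t)=\int_0^\infty(a-x)_+^m(t-x)_+^mdx$. The claim is equivalent to

$$\langle Q_{m,1}(a-\cdot)_+^m,(t-\cdot)_+^m\rangle=\{(1-a)(1-t)\}^{2m+1}T(\tilde a,\tilde t).$$

Fix $a$. For $t\le a$, $T(a,t)$ is a polynomial in $t$ of degree $2m+1$, divisible by $t^{m+1}$. For $t\ge a$ it is a polynomial of degree $m$. The first polynomial minus the second is $\int_a^t(a-x)^m(t-x)^mdx=d_m(t-a)^{2m+1}$, where $d_m$ depends only on $m$.

Now $(1-a)(1-t)(\tilde t-\tilde a)=t-a$. So the right side of the claim consists of two polynomial pieces of degree at most $2m+1$, with the same difference. It has zeros of order $m+1$ at $t=0$ and at $t=1$.

The left side equals $T(a,t)-\int_0^tu(x)(t-x)^mdx$ for some $u\in S_{m,1}$. Its two pieces therefore have degree at most $2m+1$ and the same difference, and it has a zero of order $m+1$ at $0$. By orthogonality to $(t-x)^m$, it is $O\{(1-t)^{m+1}\}$ near $1$. The two sides thus differ by a single polynomial of degree at most $2m+1$ with $2m+2$ zeros. ∎

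For a real signed measure $\mu$ on $(0,\infty)$ with $\int s^{1/2}d|\mu|<\infty$, define

$$\tilde\mu(\tau)=\int s^{1/2+i\tau}d\mu(s),\qquad F_\mu(\zeta)=\int\frac{d\mu(s)}{\zeta+1/s},\qquad w_m(\tau)=\prod_{j=0}^m\Big\{1+\frac{\tau^2}{(j+1/2)^2}\Big\}^{-1},$$

$$[\mu]_m^2=\frac12\int_{\mathbb R}|\tilde\mu|^2w_m\,d\tau,\qquad I_\delta(\mu)=\frac1\pi\int_0^\infty|F_\mu(iye^{i\delta})|^2dy\quad(0\le\delta\le1).$$

**Lemma A.3.** *We have*

$$\int_0^\infty\Big(\int E_s\,d\mu(s)\Big)^2dx=\frac{m!^2}{\Gamma(m+3/2)^2}[\mu]_m^2, \tag{A.4}$$

$$I_\delta(\mu)=\frac12\int_{\mathbb R}|\tilde\mu(\tau)|^2\frac{\cosh\{(\pi+2\delta)\tau\}}{\cosh^2\pi\tau}d\tau, \tag{A.5}$$

$$[\mu]_m^2\ge I_0(\mu)=\int_0^\infty\Big(\int e^{-x/s}d\mu(s)\Big)^2dx. \tag{A.6}$$

**Proof.** For $\operatorname{Re}z=1/2$ and $|\vartheta|<\pi$,

$$\int_0^\infty E_s(x)x^{z-1}dx=\frac{m!\,s^z}{z(z+1)\cdots(z+m)},\qquad\int_0^\infty\frac{y^{z-1}dy}{ye^{i\vartheta}+1/s}=\frac{\pi e^{-i\vartheta z}s^{1-z}}{\sin\pi z}.$$

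Parseval's identity for the Mellin transform and the evenness of $|\tilde\mu|$ give (A.4) and (A.5). The inequality in (A.6) holds because $w_m(\tau)$ decreases to $1/\cosh\pi\tau$ as $m\to\infty$. The equality is Plancherel's theorem, since $F_\mu$ is the Laplace transform of $\int e^{-x/s}d\mu(s)$. ∎

In Lemmas A.4–A.6, $m\to\infty$ and $N=N(m)\ge\sqrt m$ is arbitrary. Put

$$M=\min(m,N),\quad D=\frac{\Lambda_{m,N}}m=m+2N\log M,\quad t_0=\frac{m^{1/4}}N,\quad s_0=\frac{t_0}{1-t_0},\quad\lambda_j=\frac{N-j}j.$$

For large $m$ we have $s_0\le2t_0\le1$ and $t_0D\le m$. Let $\nu$ be the measure with density $s^{\alpha-1}(1+s)^{-m-2-\alpha}$ on $(0,s_0]$. Let $V=\min_\omega[\nu-\omega]_m^2$, where $\omega$ ranges over signed measures on $\{1/\lambda_j:0<j<N\}$.

**Lemma A.4.** $\|Q_{m,N}x^\alpha\|=m^{-\gamma/2}\big[\{1+o(1)\}V^{1/2}/|\Gamma(-\alpha)|+o(D^{-\gamma/2})\big]$.

**Proof.** By Taylor's formula at $1$, $x^\alpha$ differs by an element of $S_{m,1}$ from

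$$c_m\int_0^1t^{\alpha-1}E_t\,dt,\qquad c_m=\frac{\Gamma(m+1-\alpha)}{m!\,\Gamma(-\alpha)}\sim\frac{m^{-\alpha}}{\Gamma(-\alpha)}.$$

Consider first the integral over $(0,t_0]$. Substitute $s=\tilde t$ and apply Lemma A.2 and (A.4). The squared distance from this integral to $S_{m,N}$ is $m!^2V/\Gamma(m+3/2)^2\sim V/m$.

For the remaining integral, fix an integer $k>2\gamma$. With $y=x/t$, the function $t^k\partial_t^kE_t$ is a fixed linear combination of the functions $y^i\partial_y^i(1-y)_+^m$, $1\le i\le k$. For $m\ge2k$ these are bounded by $(my)^ie^{-my/2}$. Hence $\|\partial_t^kE_t\|\le Ct^{-k}(t/m)^{1/2}$.

If $t\ge t_0$ and $m$ is large, the $k$ nearest knots below $t$ lie in $[t/2,t]$. Lagrange interpolation of $t\mapsto E_t$ at these knots gives $\|Q_{m,N}E_t\|\le C(Nt)^{-k}(t/m)^{1/2}$. Therefore

$$\Big\|Q_{m,N}\int_{t_0}^1t^{\alpha-1}E_t\,dt\Big\|\le Cm^{-1/2}t_0^{\gamma/2}m^{-k/4}=o(m^{-1/2}D^{-\gamma/2}).\qquad∎$$

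We now construct candidates for $\omega$. For $1\le J<N$ and $1/2\le\rho\le1$, put

$$\Theta(\zeta)=\prod_{j=1}^J\frac{\zeta-\rho\lambda_j}{\zeta+\lambda_j},\qquad B(s)=\frac1{\Theta(-1/s)}=\prod_{j=1}^J\frac{1-s\lambda_j}{1+\rho s\lambda_j}.$$

For $\rho=1$ these are the Blaschke products familiar from Müntz approximation and from Newman (1964). Taking $\rho<1$ will let us bound $\Theta$ slightly beyond the imaginary axis. Except at finitely many $s$, there is a partial fraction expansion

$$\frac{B(s)\Theta(\zeta)}{\zeta+1/s}=\frac1{\zeta+1/s}-\sum_{j=1}^J\frac{\omega_j(s)}{\zeta+\lambda_j}.$$

Each factor of $B$ has modulus at most $2$, and $(\lambda_i+\lambda_j)/|\lambda_i-\lambda_j|\le(i+j)/|i-j|\le2J$. Hence

$$|\omega_j(s)|=\frac{s|B(s)|}{|1-s\lambda_j|}(1+\rho)\lambda_j\prod_{i\ne j}\frac{\lambda_j+\rho\lambda_i}{|\lambda_i-\lambda_j|}\le s\lambda_j(4J)^J. \tag{A.7}$$

Let $\omega$ have mass $\int\omega_j\,d\nu$ at $1/\lambda_j$, and put $\mu=\nu-\omega$. Then

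$$F_\mu=\Theta F_{B\nu}. \tag{A.8}$$

**Lemma A.5.** *Fix $\rho\in[1/2,1]$. If $\log J\sim\log M$ and $0\le\delta\to0$, then*

$$I_\delta(B\nu)\sim\gamma^{-1}\Gamma(1+\alpha)^2\{m+(1+\rho)N\log M\}^{-\gamma}.$$

**Proof.** Let $\ell=\sum_{j\le J}\lambda_j\sim N\log M$ and $D_\rho=m+(1+\rho)\ell$. Put $s=u/D_\rho$. Since $\lambda_1/D_\rho\to0$ and $s_0D_\rho\to\infty$, for each $u>0$ we have

$$\chi_m(u):=B(s)(1+s)^{-m-2-\alpha}1(s\le s_0)\to e^{-u}.$$

To dominate $\chi_m$, take $s\le s_0$. At most $sN$ factors of $B$ have $s\lambda_j>1$, and each has modulus at most $2$. The other factors are at most $e^{-s\lambda_j}$, and they include all those with $j\ge2m^{1/4}$. Because $M\ge\sqrt m$, we have $\sum_{2m^{1/4}\le j\le J}\lambda_j\ge\ell/3$ for large $m$. Thus $|B(s)|\le e^{sN-s\ell/3}\le e^{-s\ell/4}$. Together with $(1+s)^{-m}\le e^{-ms/2}$, this gives $|\chi_m(u)|\le e^{-u/8}$.

By scaling, $D_\rho^\gamma I_\delta(B\nu)=I_\delta(\chi_m(u)u^{\alpha-1}du)$. By dominated convergence in (A.5), and then by (A.6), this tends to

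$$I_0(e^{-u}u^{\alpha-1}du)=\iint\frac{(uu')^\alpha e^{-u-u'}}{u+u'}du\,du'=\Gamma(1+\alpha)^2\int_0^\infty\frac{dy}{(1+y)^{2\alpha+2}}=\frac{\Gamma(1+\alpha)^2}\gamma.\qquad∎$$

**Lemma A.6.** *Fix $\rho\in[1/2,1)$, and take $J=\lfloor M/\log^4m\rfloor$ and $\delta=1/\log^2m$. Then the measure $\mu$ in* (A.8) *satisfies $[\mu]_m^2\le\{1+o(1)\}I_\delta(B\nu)+o(D^{-\gamma})$.*

**Proof.** We first bound $\Theta$ at $\zeta=iye^{i\delta}$, $y>0$. Using $\log(1+x)\le x$, and $-\log(1-x)\le2x$ for $0\le x\le1/2$, we obtain

$$\log\frac{|\zeta-\rho\lambda|^2}{|\zeta+\lambda|^2}=\log\frac{y^2+2\rho\lambda y\sin\delta+\rho^2\lambda^2}{y^2-2\lambda y\sin\delta+\lambda^2}\le\frac{6\delta\lambda y-(1-\rho^2)\lambda^2}{y^2+\lambda^2}.$$

Let $j_0$ be the number of $j\le J$ with $\lambda_j\ge y$. For these $j$ the bound is at most $3\delta-(1-\rho^2)/2$. For $j>j_0$ it is at most $6\delta\lambda_j/\lambda_{j_0+1}\le6\delta(j_0+1)/j$. Summing over $j$ gives, for large $m$ and all $y$,

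$$\log|\Theta(\zeta)|^2\le j_0\Big(3\delta-\frac{1-\rho^2}2\Big)+6\delta(j_0+1)(1+\log m)\le6\delta(1+\log m).$$

The right side tends to zero, so (A.8) yields $I_\delta(\mu)\le\{1+o(1)\}I_\delta(B\nu)$.

Next let $0<\tau\le\delta m$. Then $\tau\coth\pi\tau\le\tau+1\le2\delta m$. By the product formula for $\cosh$ and the convexity of $\log\cosh$,

$$w_m(\tau)\cosh\pi\tau\le e^{\tau^2/m}\le e^{2\delta\tau\tanh\pi\tau}\le\frac{\cosh\{(\pi+2\delta)\tau\}}{\cosh\pi\tau}.$$

By (A.5), the range $|\tau|\le\delta m$ therefore contributes at most $I_\delta(\mu)$ to $[\mu]_m^2$.

For $|\tau|>\delta m$, each factor of $w_m$ with $1\le j\le\delta m-1$ is at most $1/2$. Hence $w_m(\tau)\le2^{2-\delta m}/(1+4\tau^2)$. By (A.7), and since $s_0\lambda_1\le2m^{1/4}$ and $s_0\le2m/D$,

$$|\tilde\mu(\tau)|\le\{1+J(4J)^J(s_0\lambda_1)^{1/2}\}\int s^{1/2}d\nu\le m^{CJ}D^{-\gamma/2}.$$

Since $J\log m=o(\delta m)$, this range contributes $o(D^{-\gamma})$. ∎

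**Proof of Theorem 2.** It suffices to treat an arbitrary sequence $N=N(m)$. By passing to subsequences, we may assume that it stays in one of the ranges below.

*Upper bound for $N\ge\sqrt m$.* Lemmas A.5 and A.6 give

$$\limsup D^\gamma V\le\{2/(1+\rho)\}^\gamma\,\Gamma(1+\alpha)^2/\gamma$$

for every $\rho\in[1/2,1)$. Let $\rho\uparrow1$ and apply Lemma A.4.

*Lower bound for $\sqrt m\le N\le m$.* Take $\rho=1$ and $J=N-1$ in (A.8). Then $F_\mu(\lambda_j)=0$ for all $j$, which says that $\int e^{-x/s}d\mu(s)$ is orthogonal to every $e^{-\lambda_jx}$. Hence $\mu$ minimizes $I_0$ among the measures $\nu-\omega$. Since $|\Theta|=1$ on the imaginary axis, (A.6) gives $V\ge I_0(\mu)=I_0(B\nu)$. Apply Lemmas A.5 and A.4.

*Lower bound for $N>m$.* For any $1\le N'\le N$, restriction and rescaling give

$$\int_0^{N'/N}(Q_{m,N}x^\alpha)^2dx\ge(N'/N)^\gamma\|Q_{m,N'}x^\alpha\|^2. \tag{A.9}$$

Take $N'=m$, and note that $(N/m)\Lambda_{m,m}\sim2mN\log m\sim\Lambda_{m,N}$.

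*Both bounds for $N<\sqrt m$.* Choose a multiple $N'$ of $N$ in $[\sqrt m,2\sqrt m]$. Then $S_{m,1}\subset S_{m,N}\subset S_{m,N'}$ and $\Lambda_{m,N}\sim\Lambda_{m,N'}\sim m^2$. The result follows from (A.2) and the lower bound already proved. ∎

**Lemma A.7.** *Assume* (B).

*i) $\|Q_{m,N}u_l\|^2=o(\Lambda_{m,N}^{-\gamma})$ as $m\to\infty$, uniformly in $N$.*

*ii) If $l\in\mathcal A$, then $\|Q_{m,N}g_l\|^2\ge c(\Lambda_{m,N}+N)^{-\gamma}$ for all $m$ and $N$.*

**Proof.** i) Theorem 2 handles the non-integer powers in $u_l$, and the integer powers eventually lie in $S_{m,N}$. By (A.1) and Jackson's bound, the $C^k$ part has squared error $O\{(m+N)^{-2k}\}$. This suffices, because $k>\gamma$ and $\Lambda_{m,N}\le C(m+N)^2\log(m+N)$.

ii) By symmetry, suppose $a_{l0}\ne0$. If $u\in S_{m,N}$, then $u(\cdot/2)\in S_{m,N}$. Also, $g_l(x/2)$ is $2^{-\alpha}a_{l0}x^\alpha$ plus a remainder of the kind treated in i). So there is an integer $m_0>\alpha$ such that, for $m\ge m_0$ and all $N$,

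$$\|Q_{m,N}g_l\|^2\ge\tfrac12\|Q_{m,N}\{g_l(\cdot/2)\}\|^2\ge c\Lambda_{m,N}^{-\gamma}.$$

For $m<m_0$ we use the first subinterval alone. As $N\to\infty$, $N^\alpha g_l(y/N)$ equals a polynomial of degree less than $\alpha$ plus $a_{l0}y^\alpha+o(1)$, uniformly on $[0,1]$. Its distance to $S_{m_0,1}$ is therefore bounded below, and $\|Q_{m,N}g_l\|^2\ge cN^{-\gamma}$ for large $N$. The finitely many remaining errors are positive, since $g_l$ is not a polynomial near zero. ∎

**Lemma A.8.** *Assume* (B) *and* (C2). *Suppose that $m_l\asymp N_l\to\infty$ for $l\in\mathcal A$, and put $\bar b^2=\sum_{l\in\mathcal A}A_l\Lambda_l^{-\gamma}$. Then*

$$\{1-o(1)\}\bar b\le b(h)\le\{1+o(1)\}\bar b+C\sum_{l\notin\mathcal A}\|Q_lg_l\|.$$

**Proof.** For $l\in\mathcal A$, put $r_{l0}=a_{l0}Q_lx^\alpha$ and $r_{l1}=a_{l1}Q_l(1-x)^\alpha$. Fix $\delta\in(0,1)$ and take $N'=\lfloor\delta N_l\rfloor$ in (A.9). Since $(N_l/N')\Lambda_{m_l,N'}\sim\Lambda_l$, Theorem 2 shows that asymptotically all of $\int r_{l0}^2$ comes from $[0,\delta]$. In the same way, $r_{l1}$ concentrates at $1$. Hence, for $j=0,1$,

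$$\int|r_{lj}|=o(\bar b),\qquad\|\{f_l-f_l(j)\}r_{lj}\|=o(\bar b),\qquad\int|r_{l0}r_{l1}|=o(\bar b^2).$$

It follows that $\bar r=\sum_{l\in\mathcal A}(r_{l0}+r_{l1})(x_l)$ satisfies $\|\bar r\|_f\sim\bar b$. The upper bound now follows from $b(h)\le\|\sum_lQ_lg_l\|_f$ and Lemma A.7 i).

For the lower bound, let $\mathcal T\supset\mathcal S_h$ consist of the square-integrable additive functions whose $l$th component lies in $S_{m_l,N_l}$ for each $l\in\mathcal A$. By (A.3), any $\psi\in\mathcal T$ has components with $\sum_k\|\psi_k\|\le C\|\psi\|_f$. Orthogonality gives

$$\int r_{lj}\psi_lf_l=\int r_{lj}\psi_l\{f_l-f_l(j)\}=o(\bar b)\|\psi_l\|.$$

For $k\ne l$, we have $|E\,r_{lj}(X_l)\psi_k(X_k)|\le C\|\psi_k\|\int|r_{lj}|$. So the projection of $\bar r$ onto $\mathcal T$ has norm $o(\bar b)$. Finally, $g-\bar r-\sum_{l\in\mathcal A}Q_lu_l\in\mathcal T$, so the distance from $g$ to $\mathcal T$ is $\{1+o(1)\}\bar b$. ∎

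Call a deterministic sequence $h_n\in\mathcal H_n$ *efficient* if $R(h_n)\sim\min_{\mathcal H_n}R$. By Theorem 1, there are $\delta_n\to0$ such that $R(\hat h)\le(1+\delta_n)\min R$ with probability tending to one. Hence a limit relation that holds for all efficient sequences holds for $\hat h$ in probability. Theorem 1 also gives $L(\hat h)/\min R\to1$ in probability. In the remaining proofs it is therefore enough to study $R$.

**Proof of Theorem 3.** Suppose that $m_l\sim x_lk_n$ and $N_l\sim y_lk_n$, with $x_l,y_l>0$. The condition on $\eta$ makes such values admissible for large $n$. They satisfy

$$\Lambda_l\sim\frac{x_ly_lk_n^2\log n}{\gamma+1/2},\qquad\Lambda_l^{-\gamma}\sim\Big(\frac{\gamma+1/2}{x_ly_l}\Big)^\gamma\frac{k_n}n. \tag{A.10}$$

By Lemmas A.7 i) and A.8, $\min R\le Ck_n/n$.

Now let $R(h)\le2\min R$. The variance term forces $m_l+N_l\le Ck_n$ for all $l$. For $l\in\mathcal A$, (A.3) and Lemma A.7 ii) force $\Lambda_l+N_l\ge ck_n^2\log n$. Since $m_l^2+N_l=O(k_n^2)$, this requires $m_lN_l\ge ck_n^2$. So $m_l\asymp N_l\asymp k_n$ and $R(h)\asymp k_n/n$, which proves i).

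For ii), define for $l\in\mathcal A$

$$\Psi_l(x,y)=A_l\Big(\frac{\gamma+1/2}{xy}\Big)^\gamma+\sigma^2(x+y),\qquad x,y>0.$$

For fixed $xy$, the sum $x+y$ is smallest exactly when $x=y$. Differentiating along the diagonal shows that the unique minimizer of $\Psi_l$ is $(\kappa_l,\kappa_l)$, with value $(2+1/\gamma)\sigma^2\kappa_l$.

Take $x_l=y_l=\kappa_l$ for $l\in\mathcal A$, and $x_l=y_l=\delta$ otherwise. Apply Lemmas A.7 i) and A.8 with (A.10), and let $\delta\downarrow0$. This gives

$$\limsup\frac n{k_n}\min R\le\sum_{l\in\mathcal A}\Psi_l(\kappa_l,\kappa_l).$$

Conversely, take an efficient sequence, and any subsequence along which $(m_l,N_l)/k_n\to(x_l,y_l)$ for all $l$. By the proof of i), these ratios are bounded and $x_l,y_l>0$ for $l\in\mathcal A$. Along the subsequence, Lemma A.8 gives

$$\liminf\frac n{k_n}R(h_n)\ge\sum_{l\in\mathcal A}\Psi_l(x_l,y_l)+\sigma^2\sum_{l\notin\mathcal A}(x_l+y_l).$$

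Comparing the two bounds shows that $x_l=y_l=\kappa_l$ for every $l$, and identifies the limit of the risk.

For iii), fix $l\in\mathcal A$ and use Lemma A.7 ii). If $m_l\le M_0$, then $R\ge c(N_l^{-\gamma}+N_l/n)$. If $N_l\le M_0$, then $R\ge c\{(m_l+1)^{-2\gamma}+(m_l+1)/n\}$. Minimize these bounds and apply Theorem 1. ∎

**Lemma A.9.** *Assume* (E), *and let $l\in\mathcal A$ and $k=m+1$. As $k\to\infty$, uniformly in $N$,*

$$k^{\{\beta-o(1)\}k}(k+N)^{-k}\le\|Q_{m,N}g_l\|\le k^{-\{1-\beta-o(1)\}k}.$$

*For each fixed $k$, $\|Q_{m,N}g_l\|\ge cN^{-k}$.*

**Proof.** The upper bound is Taylor's theorem. For the lower bound, put

$$\psi(x)=\sin^2(\pi Nx)\{x(1-x)\}^kg_l^{(k)}(x).$$

This function vanishes at the knots, and to order at least $k$ at the endpoints. Integration by parts shows that $\psi^{(k)}\perp S_{m,N}$, and hence that $\|Q_{m,N}g_l\|\ge\int g_l^{(k)}\psi\,/\,\|\psi^{(k)}\|$.

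The set where $|\sin\pi Nx|<t$ has measure at most $t$. Take $t=\|g_l^{(k)}\|_{L^2[1/4,3/4]}^2/(2\|g_l^{(k)}\|_\infty^2)$, which is $k^{-o(k)}$. Then

$$\int g_l^{(k)}\psi\ge\tfrac12(3/16)^kt^2\|g_l^{(k)}\|_{L^2[1/4,3/4]}^2\ge k^{\{2\beta-o(1)\}k}.$$

For each $\beta'\in(\beta,1)$ we have $\|g_l^{(j)}\|_\infty\le Cj!^{\beta'}$. So $g_l$ is entire. Its Taylor series and the inequality $(k+j)!\le2^{k+j}k!\,j!$ give $|g_l^{(k)}|\le C2^kk!^{\beta'}$ within distance one of $[0,1]$. Cauchy's estimate on circles of radius $k/(k+N)$ then gives $\|\psi^{(k)}\|\le C^kk!^{\beta'}(k+N)^k$. Letting $\beta'\downarrow\beta$ proves the lower bound. The same estimates cover fixed $k$. ∎

**Proof of Theorem 4.** For $l\in\mathcal A$, take $N_l=1$ and $m_l=\lceil(1+\delta)j_n\rceil$, and fit the polynomial components exactly. By Lemma A.9, $b^2\le n^{-1-\delta+o(1)}$. Since $\delta>0$ is arbitrary, $\min R\le\{1+o(1)\}\sigma^2|\mathcal A|j_n/n$.

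An efficient sequence therefore has $K_h\le\{1+o(1)\}|\mathcal A|j_n$ and $\|Q_lg_l\|\le n^{-1/2+o(1)}$. For $l\in\mathcal A$ and $k=m_l+1$, Lemma A.9 gives $k\to\infty$ and

$$k\log(Cj_n)-\beta k\log k\ge\{1/2-o(1)\}\log n.$$

This first implies $k\ge cj_n$, so that $\log k\sim\log\log n$. It then implies $k\ge\{1-o(1)\}j_n$. The degrees of the components in $\mathcal A$ thus exhaust the bound on $K_h$. Hence $m_l\sim j_n$, $N_l=o(j_n)$ and $R\sim\sigma^2|\mathcal A|j_n/n$. ∎

**Lemma A.10.** *Assume* (R), *and let $l\in\mathcal A$, $K=m+N$ and $\theta_l=c_l/(s\pi^{2s})$. Almost surely, every sequence $(m,N)$ with $K\to\infty$ satisfies $\liminf K^{2s}\|Q_{m,N}g_l\|^2\ge\theta_l$. The inequality is strict if $m$ is bounded or if $m/K$ is bounded away from zero. Along $m=\lfloor\log K\rfloor$ the limit equals $\theta_l$.*

**Proof.** Write $Q=Q_{m,N}$, $P=I-Q$ and $\varphi=\varphi_l$. Put $p(\xi)=\|Pe^{i\xi x}\|^2\in[0,1]$. Plancherel's theorem gives $\int p=2\pi K$. Let $\chi$ be the indicator of $[-\pi K,\pi K]$.

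Let $g^*$ be a Gaussian process with spectral density $\varphi^*=\min\{\varphi,\varphi(\pi K/2)\}$. Since $\int(\chi-p)=0$,

$$E\|Qg^*\|^2=\int\varphi^*(1-p)=\int_{|\xi|>\pi K}\varphi+\int|\varphi^*-\varphi(\pi K)|\,|\chi-p|. \tag{A.11}$$

The first term is asymptotic to $\theta_lK^{-2s}$. Suppose that

$$\int|\chi-p|\ge\delta K\quad\text{for some fixed }\delta>0. \tag{A.12}$$

Then at least $\delta K/2$ of this integral comes from points at distance at least $\delta K/8$ from $\pm\pi K$. So the second term of (A.11) is at least $cK^{-2s}$.

We verify (A.12) in the two stated cases. If $m\le m_0$, approximation on each subinterval separately gives

$$1-p(\xi)\ge\min_{1\le t\le2}\|Q_{m_0,1}e^{itx}\|^2>0\qquad(N\le\xi\le2N),$$

which implies (A.12).

Suppose instead that $m\ge cK$. Regard $S_{m,N}$ as a subspace of $L^2(\mathbb R)$, and let $W$ be the Fourier multiplier with symbol $\chi$. For $0<a<1$,

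$$\|1_{[0,a]}P\|_{HS}\le\|1_{[0,a]}W\|_{HS}+\|(I-W)P\|_{HS}\le(aK)^{1/2}+\Big(\int|\chi-p|\Big)^{1/2}.$$

The orthonormal Legendre polynomials $P_j$ on $[0,1]$ satisfy $\int_0^aP_j^2\to(2/\pi)\arcsin\sqrt a$, by Laplace's formula (Szegő (1975, Section 8.21)). So the square of the left side is at least $\{1-o(1)\}(2/\pi)m\sqrt a$. Taking $a$ small gives (A.12).

It remains to pass from means to sample paths. The variable $\|Qg^*\|^2$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are at most $2\pi\sup\varphi^*\le CK^{-2s-1}$, and its mean is at least $cK^{-2s}$. By Bernstein's inequality, any fixed relative deviation from the mean has probability at most $2e^{-cK}$. In distribution, $g_l$ is $g^*$ plus an independent process, so $\Pr(\|Qg_l\|\le t)\le\Pr(\|Qg^*\|\le t)$ by the inequality of Anderson (1955). There are $K$ pairs $(m,N)$ with $m+N=K$. The Borel–Cantelli lemma now gives all the lower bounds.

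Finally, let $m=\lfloor\log K\rfloor$. By (A.1), $1-p(\xi)\le\min\{1,|\xi/(\pi N)|^{2m+2}\}$. Therefore

$$E\|Qg_l\|^2\le c_l(\pi N)^{-2s}\Big(\frac1s+\frac1{m+1-s}\Big)\sim\theta_lK^{-2s}.$$

Let $u\perp S_{m,N}$ with $\|u\|=1$, and fix an integer $j\ge s+1/2$. Once $m+1\ge j$, the $j$-fold primitive of $u$ is supported in $[0,1]$. By duality from (A.1), its norm is at most $(\pi N)^{-j}$. Plancherel's theorem and Hölder's inequality then give $\operatorname{Var}\langle g_l,u\rangle=\int\varphi|\hat u|^2\le CN^{-2s-1}$. So the same concentration bound applies to $\|Qg_l\|^2$, and the upper bound follows. ∎

**Proof of Theorem 5.** Under the uniform design, $R(h)=\sum_l\|Q_lg_l\|^2+\sigma^2K_h/n$. The polynomial components can be fitted exactly at a cost of $O(1/n)$.

The function $\theta_lx^{-2s}+\sigma^2x$ has the unique minimizer $\kappa_l'$, with value $\{1+1/(2s)\}\sigma^2\kappa_l'$. By Lemma A.10, the sum of these values over $\mathcal A$ is an asymptotic lower bound for $n^{2s/(2s+1)}\min R$. It is attained by taking $m_l+N_l\sim\kappa_l'n^{1/(2s+1)}$ and $m_l=\lfloor\log(m_l+N_l)\rfloor$, which is admissible by the condition on $\eta$.

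Every efficient sequence must therefore satisfy $m_l+N_l\sim\kappa_l'n^{1/(2s+1)}$ and $(m_l+N_l)^{2s}\|Q_lg_l\|^2\to\theta_l$ for $l\in\mathcal A$. The strict inequality in Lemma A.10 rules out any subsequence along which $m_l$ is bounded or $m_l/N_l$ is bounded away from zero. ∎
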